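# A Lindeberg Central Limit Theorem for Arrays of φ-Mixing Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Central limit theorems (CLTs) for nonstationary mixing random fields usually assume that the variance $\sigma_n^2$ of the sum grows at a prescribed rate. This paper removes that assumption for sums of local functions of a finite-range Markov random field in $\mathbb R^d$. It suffices that the φ-mixing coefficient between sets of $O(r^{d-1})$ sites at distance $r$ tends to zero. Lindeberg's condition then implies asymptotic normality, on unevenly spaced lattices and for arbitrary sample regions. For uniformly bounded summands of fixed range, the Kolmogorov distance to the normal law has the optimal order $1/\sigma_n$.

Two counterexamples delimit the result for $d\ge2$. The exponent $d-1$ cannot be lowered. Without the Markov property, no bound $k\,g(r)$ with $g>0$ on the φ-mixing coefficient of $k$ sites suffices. As an application, we consider Markov exponential families with bounded local statistics that satisfy the mixing condition uniformly near the true parameter. Maximum likelihood is asymptotically normal there whenever the smallest eigenvalue of the information matrix diverges.

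## 1 Introduction

Inference in nonlinear spatial models rests on CLTs for heterogeneous, dependent and irregularly located data. Jenish and Prucha (2009), extending Bolthausen (1982) and Guyon (1995), proved such a theorem for triangular arrays of mixing random fields. Besides moment and mixing conditions, they impose, as their Assumption 5,

$$\liminf_{n\to\infty}\ |D_n|^{-1}M_n^{-2}\sigma_n^2>0. \tag{1}$$

Here $D_n$ is the sample region, $M_n$ is the largest scale of a summand, and $\sigma_n^2$ is the variance of the sum. They interpret (1) as a negligibility condition on the individual summands. Similar conditions appear in later work, including Jenish and Prucha (2012).

Negligibility, however, only asks that $M_n/\sigma_n\to0$. Condition (1) is far stronger. It can fail when outcomes are rare, when a regressor varies only in a small part of the region, or when neighboring terms nearly cancel. It is also hard to verify, because it concerns the sum of all covariances. The natural question is whether Lindeberg's condition, which suffices for independent data, also suffices in space.

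On the line the answer is known. Utev (1990) proved that Lindeberg's condition alone implies the CLT for arrays whose φ-mixing coefficients between past and future tend to zero uniformly. Janson (2021) gives a direct proof for $m$-dependent arrays. For inhomogeneous Markov chains the subject goes back to Dobrushin (1956), and Dolgopyat and Hafouta (2023) obtained the rate $1/\sigma_n$ under uniform ellipticity. These results rely on the ordering of the line.

This paper answers the question for φ-mixing fields in higher dimensions, in three parts.

1. For local functions of a finite-range Markov field, Lindeberg's condition suffices if sets of $O(r^{d-1})$ sites at distance $r$ are asymptotically independent in the φ-mixing sense. For uniformly bounded summands of fixed range, the approximation error is at most $C/\sigma_n$, however large the sample region is (Theorems 1 and 2).
2. Without the Markov property the statement is false for $d\ge2$. It fails under arbitrarily fast mixing bounds of a form that implies the CLT on the line (Theorem 3).
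3. Within the Markov class, the exponent $d-1$ cannot be lowered (Theorem 4).

The positive result rests on the following observation. In a Markov field, the parts of the sum that are unpredictable from outside well-separated balls are exactly orthogonal. Their second moments therefore add up to at most $\sigma_n^2$. We expand the characteristic function in these parts, over all radii. Every error term is then measured by $\sigma_n$, and the number of summands never enters.

Section 2 introduces the dependence concepts. Section 3 states the limit theorems and counterexamples and compares them with the literature. Section 4 gives sufficient conditions and the application to maximum likelihood. Section 5 concludes. The proofs are in the appendices.

## 2 Weak Dependence Concepts

Equip $\mathbb R^d$, $d\ge1$, with the maximum metric $\rho$. Write $\rho(U,V)$ for the distance between two sets and $|U|$ for cardinality.

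**Assumption 1 (Lattice).** Distinct points of the set $D\subset\mathbb R^d$ are at distance at least 1.

For each $n$, let $W_n=\{W_{i,n};\,i\in T_n\}$ be a random field on a finite or infinite set $T_n\subseteq D$, with values in arbitrary measurable spaces. For $U\subseteq T_n$ put $\mathfrak F_n(U)=\sigma(W_{i,n};\,i\in U)$, and let $B_i(r)=\{j\in T_n:\rho(i,j)\le r\}$. The field $W_n$ need not be observed.

**Assumption 2 (Markov property).** There is an $m\ge1$ such that, for every $n$ and every finite $A\subseteq T_n$, the σ-fields $\mathfrak F_n(A)$ and $\mathfrak F_n(T_n\setminus A)$ are conditionally independent given $\mathfrak F_n(\partial A)$, where
$$\partial A=\{j\in T_n\setminus A:\rho(j,A)\le m\}.$$

This holds, for example, if $T_n$ is finite and the joint density is a product of nonnegative factors, each involving a set of sites of diameter at most $m$. We do not require the density to be positive.

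We use the mixing coefficients of Jenish and Prucha (2009), which originate with Dobrushin (1968).

**Definition 1.** For $U,V\subseteq T_n$ let
$$\varphi_n(U,V)=\sup\{|P(A\mid B)-P(A)|:\ A\in\mathfrak F_n(U),\ B\in\mathfrak F_n(V),\ P(B)>0\},$$
$$\bar\varphi_{k,l}(r)=\sup_n\,\sup\{\varphi_n(U,V):\ |U|\le k,\ |V|\le l,\ \rho(U,V)\ge r\}.$$

**Assumption 3 (φ-mixing).** There is a $\kappa<1/2$ with the following property. For every $c>0$ there is an $r_0(c)$ such that $\bar\varphi_{k,k}(r)\le\kappa$ for all integers $r\ge r_0(c)$ and $k\le c\,r^{d-1}$.

**Remark 1.** Mixing bounds for spatial models typically have the form $\bar\varphi_{k,\infty}(r)\le k\,g(r)$. Assumption 3 then holds if
$$g(r)=o\big(r^{-(d-1)}\big).$$
For comparison, Jenish and Prucha (2009) require $\bar\varphi_{1,\infty}(r)=O(r^{-d-\varepsilon})$ and $\sum_r r^{d-1}\bar\varphi_{1,1}^{1/2}(r)<\infty$, among other conditions. On the other hand, they need no Markov property and use only $k\le3$.

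## 3 Central Limit Theorem

Let the sample regions $D_n$ be arbitrary finite subsets of $T_n$. For real random variables $\{Z_{i,n};\,i\in D_n\}$ write
$$S_n=\sum_{i\in D_n}Z_{i,n},\qquad \sigma_n^2=\operatorname{Var}(S_n),$$
and suppose $\sigma_n>0$. Let $\Phi$ be the standard normal distribution function.

**Assumption 4 (Local summands).** Each $Z_{i,n}$ has mean zero and finite variance and is $\mathfrak F_n(B_i(\ell_n))$-measurable, where $\ell_n\ge m$.

The range $\ell_n$ may grow with $n$. The field $\{Z_{i,n}\}$ itself need not be Markov, and its dependence generally has infinite range.

### 3.1 Main Results

**Theorem 1.** *Suppose Assumptions 1–4 hold and $|Z_{i,n}|\le M_n$ for all $i\in D_n$. Then*
$$\sup_x\big|P(S_n\le x\sigma_n)-\Phi(x)\big|\le C\,\frac{\ell_n^dM_n}{\sigma_n} \tag{2}$$
*and*
$$|ES_n^3|\le C\,\ell_n^dM_n\,\sigma_n^2. \tag{3}$$
*The constant $C$ depends only on $d$, $m$, $\kappa$ and $r_0(\cdot)$.*

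**Theorem 2.** *Suppose Assumptions 1–4 hold and, for every $\varepsilon>0$,*
$$\frac{\ell_n^d}{\sigma_n^2}\sum_{i\in D_n}E\big[Z_{i,n}^2\,\mathbf 1(|Z_{i,n}|>\varepsilon\sigma_n\ell_n^{-d})\big]\to0. \tag{4}$$
*Then $\sigma_n^{-1}S_n\Rightarrow N(0,1)$.*

For bounded $\ell_n$, condition (4) is Lindeberg's condition. No relation between $\sigma_n^2$ and $|D_n|$, or between $\sigma_n^2$ and $\sum_iEZ_{i,n}^2$, is assumed.

The order in (2) is exact for every count of local patterns.

**Corollary 1.** *Suppose Assumptions 1–4 hold with bounded $\ell_n$, and the $Z_{i,n}$ are obtained by centering uniformly bounded integer-valued variables. Then the left side of (2) lies between two positive constant multiples of $1/(1+\sigma_n)$. In particular, the CLT holds if and only if $\sigma_n\to\infty$.*

The factor $\ell_n^d$ in (2) is also needed, as is seen by repeating independent signs over cubes of side $\ell_n$. The next corollary covers trending moments.

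**Corollary 2.** *Suppose Assumptions 1–4 hold with bounded $\ell_n$. Let $p\ge2$, and let $c_{i,n}>0$ be constants such that $\{|Z_{i,n}/c_{i,n}|^p\}$ is uniformly integrable. If*
$$\max_{i\in D_n}c_{i,n}=o(\sigma_n)\qquad\text{and}\qquad\sum_{i\in D_n}c_{i,n}^p=O(\sigma_n^p),$$
*then $\sigma_n^{-1}S_n\Rightarrow N(0,1)$.*

For $p=2$ and $|D_n|\to\infty$, both displayed conditions follow from (1) with $M_n=\max_ic_{i,n}$.

### 3.2 Sharpness of the Assumptions

One might expect sufficiently fast mixing to replace the Markov property. It does not.

**Theorem 3.** *Let $d\ge2$, and let $g:\mathbb N\to(0,1]$ be any nonincreasing function. There are finite sets $D_n\subset\mathbb Z^d$ and zero-mean variables $Z_{i,n}$, $i\in D_n$, such that:*

*(a) the mixing coefficients of the field $\{Z_{i,n}\}$ satisfy*
$$\varphi_n(U,V)\le\sum_{i\in U}g(\rho(i,V))\qquad\text{whenever }\rho(U,V)\ge2; \tag{5}$$

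*(b) $|Z_{i,n}|\le9$ and $\sigma_n\to\infty$, so that Lindeberg's condition holds;*

*(c) $\sigma_n^{-1}S_n$ converges in distribution to a centered Poisson variable with parameter 1.*

For rapidly decreasing $g$, this array satisfies every hypothesis of the CLT of Jenish and Prucha (2009) except (1). Hence (1) cannot be replaced there by $M_n/\sigma_n\to0$.

The restriction $d\ge2$ is essential. On $\mathbb Z$, inequality (5) bounds the coefficient between past and future at lag $r\ge2$ by $\sum_{s\ge r}g(s)$. For summable $g$, properties (a) and (b) then imply the CLT by Utev's theorem.

**Theorem 4.** *Let $d\ge2$ and $T_n=D_n=\{0,\dots,2^n-1\}^d$. There are fields $W_n$ satisfying Assumption 2 with $m=2$, and zero-mean variables $Z_{i,n}=f_{i,n}(W_{i,n})\in\{-1,0,1\}$, such that*
$$\bar\varphi_{k,\infty}(r)\le C\,k\left(\frac{\log^2r}{r}\right)^{d-1},\qquad r\ge2, \tag{6}$$
*while $\sigma_n^2=(4^n-1)/3$ and $\sigma_n^{-1}S_n$ converges to the uniform distribution on $[-\sqrt3,\sqrt3]$.*

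Thus Theorems 1 and 2 fail if $r^{d-1}$ is replaced by any smaller power of $r$, either in Assumption 3 or in Remark 1. For $d=2$ the example even satisfies (1).

### 3.3 Relation to the Literature

Bradley and Tone (2017) prove a Lindeberg CLT for nonstationary strongly mixing fields. Their maximal correlation condition makes $\sigma_n^2$ comparable to $\sum_iEZ_{i,n}^2$, and so excludes the cancellation permitted here. Comets and Janžura (1998) treat conditionally centered functions of Markov fields, such as pseudo-likelihood scores. Our summands are arbitrary local functions.

For locally dependent variables, Berry–Esseen bounds are given by Chen and Shao (2004), Cai, Shao and Zhang (2026) and Janisch (2026). These involve sums of moments of the individual terms. For summands of unit size they contain a term of order $|D_n|/\sigma_n^3$.

A different approach assumes that a generating function has no zeros in some complex region. For variables with values in $\{0,\dots,N\}$, a fixed zero-free disc gives the rate $(\log N)/\sigma_n$ (Michelen and Sahasrabudhe, 2019). The logarithm disappears if the characteristic function has no zeros in an entire strip; see also Eremenko and Fryntov (2021). We make no assumption about zeros. Garoni and Perez (2026) obtain the optimal rate for the magnetization of the subcritical Ising model. By Proposition 1 below, (2) applies to all bounded local statistics of that model, with arbitrary site-dependent external fields.

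Several tools in our proofs are classical:

- The contraction of oscillations in Lemma B.1 follows Dobrushin (1956).
- Conditioning a Gibbs field on the complement of separated sets is a standard device; cf. Dobrushin and Tirozzi (1977).
- The iterated expansion of the derivative of a characteristic function is due to Tikhomirov (1980).
- The multiscale path in Theorem 4 is inspired by the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998).

## 4 Sufficient Conditions and Maximum Likelihood Estimation

### 4.1 Sufficient Conditions

We give two primitive conditions, both for finite $T_n$. The first is Dobrushin's weak interaction condition.

**Condition 1.** The state spaces are standard Borel. With respect to a product probability, $W_n$ has a bounded positive density that factors over sets of diameter at most $m$. Let $a_{ij}$ be the largest total variation distance between the conditional laws of $W_{i,n}$ given two configurations of the other sites that differ only at $j$, and put $a_{ii}=0$. Then $\sum_ja_{ij}\le\lambda$ for some $\lambda<1$ independent of $i$ and $n$.

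The second is the auto-logistic model of Besag (1974), or Ising model, with positive interactions. It allows every interaction strength below the phase transition.

**Condition 2.** $T_n\subset\mathbb Z^d$ with $d\ge2$, $W_{i,n}\in\{-1,1\}$, and
$$P(W_n=w)\propto\exp\Big(\sum_{i\sim j}\beta_{ij,n}w_iw_j+\sum_ih_{i,n}w_i\Big),$$
where the first sum is over nearest-neighbor edges. The $h_{i,n}$ are arbitrary real numbers, and $0\le\beta_{ij,n}\le\beta<\beta_c(d)$, the critical value of the Ising model on $\mathbb Z^d$.

**Proposition 1.** *Each of Conditions 1 and 2 implies Assumptions 2 and 3.*

### 4.2 Maximum Likelihood Estimation

Let $T_n=D_n$, and let $\Theta\subset\mathbb R^p$ be an open ball centered at the true value $\theta_0$. With respect to some probability measure, let $W_n$ have density
$$\exp\{\theta'G_n-\Lambda_n(\theta)\},\qquad G_n=\sum_{i\in D_n}q_{i,n}.$$
The $q_{i,n}$ are uniformly bounded and $\mathfrak F_n(B_i(\ell))$-measurable for a fixed $\ell\ge m$. Let $I_n=\operatorname{Var}_{\theta_0}(G_n)$ be the information matrix and $\lambda_n$ its smallest eigenvalue.

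**Theorem 5.** *Suppose Assumptions 1–3 hold for every $\theta\in\Theta$, with the same $m$, $\kappa$ and $r_0(\cdot)$.*

*(a) If $\lambda_n\to\infty$, then with probability tending to one the likelihood has a unique maximizer $\hat\theta_n\in\Theta$, and $I_n^{1/2}(\hat\theta_n-\theta_0)$ converges in distribution to a standard normal vector.*

*(b) If $\liminf\lambda_n<\infty$, no sequence of estimators is uniformly consistent on $\Theta$.*

This is a spatial counterpart of the results of Fahrmeir and Kaufmann (1985) for independent observations. The eigenvalues of $I_n$ may diverge arbitrarily slowly and at unrelated rates. The theorem covers, for example, Condition 2 with a common interaction parameter in $(0,\beta_c(d))$ and $h_{i,n}$ linear in bounded regressors.

## 5 Concluding Remarks

For local functions of Markov fields satisfying Assumption 3, the usual lower bound on the variance can be replaced by Lindeberg's condition. For general φ-mixing fields in two or more dimensions it cannot.

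Three limitations remain. Gaussian Cliff–Ord processes are generally not φ-mixing and are not covered. A logarithmic gap separates Remark 1 from Theorem 4. Finally, we have not addressed nonparametric estimation of $\sigma_n^2$ when it grows slowly.

## A Appendix: Cardinalities

In the appendices, $C$ denotes a constant that may change from line to line. In Appendices A and B it depends only on $d,m,\kappa,r_0(\cdot)$.

**Lemma A.1.** *Under Assumption 1, for $r\ge1$:*

*(i) $|B_i(r)|\le(2r+1)^d$;*

*(ii) $|B_i(r+m)\setminus B_i(r)|\le Cr^{d-1}$;*

*(iii) $D_n$ can be split into at most $(2r+1)^d$ classes, within each of which distinct points are more than $r$ apart.*

*Proof.* The open unit cubes centered at the points of $D$ are disjoint. Comparing volumes gives (i), and bounds the cardinality in (ii) by $(2r+2m+1)^d-(2r-1)^d$. Part (iii) follows from (i) by greedy coloring. ∎

## B Appendix: Proofs of the CLT

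We suppress $n$ and write $E_A=E[\,\cdot\mid\mathfrak F(T\setminus A)]$ for finite $A\subseteq T$. Assumption 2 implies, for integrable $Y$:
$$Y\text{ is }\mathfrak F(U)\text{-measurable}\ \Longrightarrow\ E_AY\text{ is }\mathfrak F\big((U\setminus A)\cup\partial A\big)\text{-measurable}. \tag{B.1}$$
This is immediate when $Y$ is the product of a bounded function of the sites in $U\cap A$ and a bounded function of those in $U\setminus A$. The general case follows by a monotone class argument.

### B.1 Some Useful Lemmata

The variables in the first two lemmata may be complex-valued.

**Lemma B.1.** *Let $a=2d+1$ and $1\le r\le s$. If $Y$ is centered and $\mathfrak F(B_i(r))$-measurable, then*
$$\|E_{B_i(s)}Y\|_p\le C\,(r/s)^a\,\|Y\|_p,\qquad p\in\{2,\infty\}.$$

*Proof.* For a real bounded $X$, let $\operatorname{osc}X=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$. If $X$ is $\mathfrak F(U)$-measurable, Definition 1 gives $|E[X\mid\mathfrak F(V)]-EX|\le\varphi(U,V)\operatorname{osc}X$ a.s. Hence
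$$\operatorname{osc}E[X\mid\mathfrak F(V)]\le2\varphi(U,V)\operatorname{osc}X. \tag{B.2}$$

Let $Y$ be real, bounded and $\mathfrak F(B_i(r))$-measurable, and put $Y_s=E_{B_i(s)}Y$ for $s\ge r$. By (B.1), $Y_s$ is a function of the shell $\Sigma_s=B_i(s+m)\setminus B_i(s)$. By the tower property,
$$Y_{s'}=E[Y_s\mid\mathfrak F(\Sigma_{s'})]\qquad\text{for }s'\ge s.$$
In particular, $\operatorname{osc}Y_s$ is nonincreasing in $s$.

Fix an integer $J\ge1$ with $(2\kappa)^J\le2^{-2a}$. For $R\ge r$, consider the shells with radii $R+jR/J$, $j=0,\dots,J$. When $R$ is large, consecutive shells are at distance at least $h=\lfloor R/(2J)\rfloor$. By Lemma A.1(ii), each has at most $ch^{d-1}$ sites, with $c=c(d,m,J)$. By Assumption 3 and $J$ applications of (B.2), there is therefore a constant $R_0\ge1$ such that
$$\operatorname{osc}Y_{2R}\le2^{-2a}\operatorname{osc}Y_R\qquad\text{for }R\ge\max(r,R_0).$$
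Iteration gives $\operatorname{osc}Y_s\le(2R_0r/s)^{2a}\operatorname{osc}Y$.

Thus the operator $Y\mapsto E_{B_i(s)}Y-EY$, acting on $\mathfrak F(B_i(r))$-measurable variables, has norm at most $C(r/s)^{2a}$ in $L_\infty$. Its norm in $L_1$ is at most 2. The Riesz–Thorin theorem gives the bound in $L_2$. ∎

**Lemma B.2.** *Let $r\ge1$. If each $Y_i$, $i\in D_n$, is centered and $\mathfrak F(B_i(r))$-measurable, then*
$$\Big\|\sum_iY_i\Big\|_2^2\le Cr^d\sum_i\|Y_i\|_2^2.$$

*Proof.* If $s=\rho(i,j)\ge3r$, then $B_j(r)$ and $B_i(s/2)$ are disjoint. Lemma B.1 in this case, and the Cauchy–Schwarz inequality otherwise, give
$$|EY_i\overline{Y_j}|\le C\big(1+\rho(i,j)/r\big)^{-a}\big(\|Y_i\|_2^2+\|Y_j\|_2^2\big).$$
Since $a>d$, Lemma A.1(i) applied at dyadic radii gives $\sum_j(1+\rho(i,j)/r)^{-a}\le Cr^d$. ∎

**Lemma B.3.** *Under the assumptions of Theorem 1, let $r\ge\ell$ and $R_i(r)=S-E_{B_i(r)}S$. Then $R_i(r)$ is $\mathfrak F(B_i(r+2\ell))$-measurable, $|R_i(r)|\le CMr^d$, and*
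$$\sum_{i\in D_n}\|R_i(r)\|_2^2\le Cr^d\sigma^2.$$

*Proof.* If $\rho(i,j)>r+\ell$, then $E_{B_i(r)}Z_j=Z_j$. Hence
$$R_i(r)=\sum_{j\in D_n:\ \rho(i,j)\le r+\ell}\big(Z_j-E_{B_i(r)}Z_j\big).$$
The first two claims follow from (B.1) and Lemma A.1(i).

If $\rho(i,j)>4r$, then $R_j(r)$ is a function of the sites outside $B_i(r)$, so $E[R_i(r)R_j(r)]=0$. Also $E[SR_i(r)]=\|R_i(r)\|_2^2$. For a set $I$ whose points are more than $4r$ apart, it follows that
$$0\le\Big\|S-\sum_{i\in I}R_i(r)\Big\|_2^2=\sigma^2-\sum_{i\in I}\|R_i(r)\|_2^2.$$
By Lemma A.1(iii), $D_n$ is a union of at most $(8r+1)^d$ such sets. ∎

### B.2 Proofs of Theorems 1 and 2 and the Corollaries

**Proof of Theorem 1.** The proof has five steps.

**1. Notation.** Rescale the summands so that $\ell^dM=1$. Let $\iota=\sqrt{-1}$ and $\psi(t)=Ee^{\iota tS}$. Sums over $i$ run over $D_n$. For a family $(X_i)$ write
$$\|X_\cdot\|_*=\Big(\sum_i\|X_i\|_2^2\Big)^{1/2}.$$

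Let $E_{i,0}$ be the identity, and let $E_{i,k}=E_{B_i(2^k\ell)}$ for $k\ge1$. For $k\ge0$ put
$$R_{i,k}=S-E_{i,k}S,\qquad \xi_{i,k}=e^{-\iota tR_{i,k}}-e^{-\iota tR_{i,k+1}}.$$
Note that $R_{i,0}=0$. By Lemma B.3, $\xi_{i,k}$ is $\mathfrak F(B_i(2^{k+2}\ell))$-measurable, and
$$\|\xi_{i,k}\|_\infty\le C|t|2^{kd},\qquad \|\xi_{\cdot,k}\|_*\le C|t|\,\ell^{d/2}2^{kd/2}\sigma. \tag{B.3}$$
The same lemma and the inequality $|e^{-\iota x}-1+\iota x|\le x^2/2$ give
$$\sum_iE\big|\xi_{i,k}-\iota t(R_{i,k+1}-R_{i,k})\big|\le Ct^2\ell^d2^{kd}\sigma^2. \tag{B.4}$$
Lemma B.1 with $p=\infty$ gives
$$\|E_{i,k}Z_i\|_\infty\le C\ell^{-d}2^{-ak}. \tag{B.5}$$

**2. A Covariance Identity.** Let $Y$ be a centered, square integrable function of finitely many sites, and let $F$ be Lipschitz. Telescoping gives
$$E[YF(S)]=\sum_{k<K}E\big[(E_{i,k}Y)\{F(E_{i,k}S)-F(E_{i,k+1}S)\}\big]+E\big[(E_{i,K}Y)F(E_{i,K}S)\big].$$
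Here $Y$ could be replaced by $E_{i,k}Y$ because the factor multiplying it is measurable with respect to the conditioning σ-field. The last term tends to zero as $K\to\infty$, by Lemma B.1 and $\|E_{i,K}S\|_2\le\sigma$. Taking $F(x)=x$ and $F(x)=e^{\iota tx}$, we obtain
$$E[YS]=\sum_{k\ge0}E\big[(E_{i,k}Y)(R_{i,k+1}-R_{i,k})\big], \tag{B.6}$$
$$E[Ye^{\iota tS}]=\sum_{k\ge0}E\big[(E_{i,k}Y)\,\xi_{i,k}\,e^{\iota tS}\big]. \tag{B.7}$$

**3. First Expansion.** Put $Y_{i,k}=(E_{i,k}Z_i)\xi_{i,k}$ and $\tilde Y_{i,k}=Y_{i,k}-EY_{i,k}$. Applying (B.7) to each $Z_i$ gives
$$E[Se^{\iota tS}]=\psi(t)\sum_{i,k}EY_{i,k}+\sum_{i,k}E[\tilde Y_{i,k}e^{\iota tS}]. \tag{B.8}$$
Summing (B.6) with $Y=Z_i$ over $i$ gives $\sigma^2$. Hence, by (B.4) and (B.5),
$$\Big|\sum_{i,k}EY_{i,k}-\iota t\sigma^2\Big|\le Ct^2\sigma^2\sum_k2^{-(a-d)k}\le Ct^2\sigma^2. \tag{B.9}$$
By (B.3) and (B.5),
$$\|\tilde Y_{\cdot,k}\|_*\le C|t|\,\ell^{-d/2}\sigma\,2^{-(a-d/2)k}. \tag{B.10}$$

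**4. Second Expansion.** For $h\ge0$ put $Y_{i,k,h}=(E_{i,h}\tilde Y_{i,k})\xi_{i,h}$, and let $q=\max(k,h)$. By (B.7),
$$E[\tilde Y_{i,k}e^{\iota tS}]=\sum_{h\ge0}E[Y_{i,k,h}e^{\iota tS}]. \tag{B.11}$$

The variable $\tilde Y_{i,k}$ is $\mathfrak F(B_i(2^{k+2}\ell))$-measurable. Use Lemma B.1 when $h\ge k+2$, and the contraction property of conditional expectation otherwise. This gives
$$\|E_{i,h}\tilde Y_{i,k}\|_2\le C2^{-a(q-k)}\|\tilde Y_{i,k}\|_2.$$
Together with (B.10),
$$\|E_{\cdot,h}\tilde Y_{\cdot,k}\|_*\le C|t|\,\ell^{-d/2}\sigma\,2^{-(a-d/2)q}. \tag{B.12}$$
The Cauchy–Schwarz inequality and the second bound in (B.3) now yield
$$\sum_i|EY_{i,k,h}|\le Ct^2\sigma^2\,2^{-(a-d)q}. \tag{B.13}$$

By (B.1), $Y_{i,k,h}$ is $\mathfrak F(B_i(2^{q+2}\ell))$-measurable. Lemma B.2, the first bound in (B.3), and (B.12) therefore give
$$\Big\|\sum_i(Y_{i,k,h}-EY_{i,k,h})\Big\|_2\le C(2^q\ell)^{d/2}\,|t|2^{qd}\,\|E_{\cdot,h}\tilde Y_{\cdot,k}\|_*\le Ct^2\sigma\,2^{-(a-2d)q}. \tag{B.14}$$

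There are $2q+1$ pairs $(k,h)$ with maximum $q$, and $a=2d+1$. So (B.13) and (B.14) are summable over $(k,h)$. In particular,
$$Q(t)=\sum_{k,h}\sum_i(Y_{i,k,h}-EY_{i,k,h})$$
is centered and satisfies $\|Q(t)\|_2\le Ct^2\sigma$. Since $\psi'(t)=\iota E[Se^{\iota tS}]$, combining (B.8), (B.9), (B.11) and (B.13) gives
$$\psi'(t)=\{-\sigma^2t+u(t)\}\psi(t)+v(t),\qquad |u(t)|\le C_1\sigma^2t^2,\quad|v(t)|\le C_1\sigma t^2. \tag{B.15}$$
Here $v(t)=\iota E[Q(t)e^{\iota tS}]$ and $C_1\ge1$ is a constant. The functions $u$ and $v$ are continuous, because the series converge locally uniformly in $t$.

**5. Limiting Distribution.** Let $t_0=1/(2C_1)$ and $H(t)=\sigma^2t^2/2-\int_0^tu(s)\,ds$. Solving (B.15),
$$\psi(t)=e^{-H(t)}+\int_0^te^{-(H(t)-H(s))}v(s)\,ds.$$
For $0\le s\le t\le t_0$ we have $\operatorname{Re}(H(t)-H(s))\ge\sigma^2(t^2-s^2)/4$. The integral is therefore at most
$$C_1\sigma t\int_0^ts\,e^{-\sigma^2(t^2-s^2)/4}\,ds\le2C_1t/\sigma$$
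in absolute value. It follows that, for $0\le t\le t_0$,
$$|\psi(t)-e^{-\sigma^2t^2/2}|\le C_1\sigma^2t^3e^{-\sigma^2t^2/4}+2C_1t/\sigma.$$
Esseen's smoothing inequality gives
$$\sup_x|P(S\le x\sigma)-\Phi(x)|\le\frac2\pi\int_0^{t_0}\frac{|\psi(t)-e^{-\sigma^2t^2/2}|}{t}\,dt+\frac C{\sigma t_0}\le\frac C\sigma .$$
This is (2).

Since $Q(t)$ is centered, $|v(t)|\le\|Q(t)\|_2\,\|e^{\iota tS}-1\|_2=O(|t|^3)$ as $t\to0$. Also $\psi(t)=1+O(t^2)$ and
$$\psi'(t)=-\sigma^2t-\iota t^2ES^3/2+O(|t|^3).$$
Comparison with (B.15) gives $|ES^3|\le2C_1\sigma^2$, which is (3). ∎

**Proof of Theorem 2.** Choose $\varepsilon_n\to0$ so slowly that (4) holds with $\varepsilon=\varepsilon_n$. Let $S_n'$ be the sum of the centered versions of $Z_{i,n}\mathbf 1(|Z_{i,n}|\le\varepsilon_n\sigma_n\ell_n^{-d})$, and let $\sigma_n'=\|S_n'\|_2$.

Lemma B.2 with $r=\ell_n$ gives $\|S_n-S_n'\|_2=o(\sigma_n)$. Hence $\sigma_n'/\sigma_n\to1$. By Theorem 1, the Kolmogorov distance of $S_n'/\sigma_n'$ from $N(0,1)$ is at most $C\varepsilon_n\sigma_n/\sigma_n'\to0$. Slutsky's lemma completes the proof. ∎

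**Proof of Corollary 1.** The upper bound follows from (2) and the trivial bound 1. By Chebyshev's inequality, $P(|S_n|\le2\sigma_n)\ge3/4$. At most $4\sigma_n+1$ possible values of $S_n$ lie in this interval, so one of them has probability at least $3/(16\sigma_n+4)$. Since $\Phi$ is continuous, the Kolmogorov distance is at least half of this. ∎

**Proof of Corollary 2.** With $M_n=\max_ic_{i,n}$,
$$\sigma_n^{-2}\sum_iE[Z_{i,n}^2\mathbf 1(|Z_{i,n}|>\varepsilon\sigma_n)]\le\varepsilon^{2-p}\sigma_n^{-p}\sum_ic_{i,n}^p\,E\Big[\Big|\frac{Z_{i,n}}{c_{i,n}}\Big|^p\mathbf 1\Big(\Big|\frac{Z_{i,n}}{c_{i,n}}\Big|>\frac{\varepsilon\sigma_n}{M_n}\Big)\Big].$$
The right side tends to zero, so Theorem 2 applies. ∎

## C Appendix: Proofs of Sharpness

### C.1 Proof of Theorem 3

It suffices to work in $\mathbb Z^2$. The construction hides a rare common shock behind noise whose sum is exactly zero. We write $d_{TV}$ for total variation distance.

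**1. Construction.** Given $n$, choose an integer $L$ such that $\epsilon=n/L$ satisfies $5\epsilon\le g(n)$. Put $h=n/L^2$ and $K=(2/\epsilon)^{2L^2}$. Then choose a perfect square $N\ge\max(n,2)$ with $2K/N\le g(L)$.

Let $Q=\{1,\dots,L\}^2$, and orient its nearest-neighbor edges in the positive coordinate directions. For a real function $J$ on these edges, let $(\operatorname{div}J)_i$ be the outflow minus the inflow at $i$. Then $\sum_{i\in Q}(\operatorname{div}J)_i=0$.

Let $\zeta$ be Bernoulli with mean $1/N$. Given $\zeta$, let the $J_e$ be i.i.d. with law
$$\mathrm{Unif}[-1,1]\quad\text{if }\zeta=1,\qquad(1-\epsilon)\,\mathrm{Unif}[-1,1]+\epsilon\,\mathrm{Unif}[-2,2]\quad\text{if }\zeta=0.$$
Set
$$Z_i=(\operatorname{div}J)_i+h(\zeta-1/N),\qquad i\in Q.$$
Then $EZ_i=0$, $|Z_i|\le9$ and $\sum_{i\in Q}Z_i=n(\zeta-1/N)$.

Let $D_n$ be a square tiled by $N$ translates of $Q$, carrying independent copies of this field. Then $S_n/n+1$ is binomial with parameters $N$ and $1/N$, and $\sigma_n^2=n^2(1-1/N)$. This proves (b) and (c).

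**2. Small Sets Barely Detect the Shock.** Let $\nu_z^U$ be the law of $(Z_i)_{i\in U}$ given $\zeta=z$. We claim that
$$d_{TV}(\nu_1^U,\nu_0^U)\le5\epsilon|U|\qquad\text{for }U\subsetneq Q. \tag{C.1}$$
Pick $v\in Q\setminus U$, and send an amount $h$ from each site of $U$ to $v$ along a shortest path. The resulting flow $f$ satisfies $\operatorname{div}f=h$ on $U$ and $\sum_e|f_e|\le2Lh|U|=2\epsilon|U|$.

Given $\zeta=1$, we have $Z_i=(\operatorname{div}(J+f))_i-h/N$ on $U$. The laws of $J+f$ and $J$ differ in total variation by at most $\sum_e|f_e|/2\le\epsilon|U|$. Next, change the laws of the at most $4|U|$ edge variables incident to $U$ to their laws under $\zeta=0$. This costs at most $4\epsilon|U|$, which proves (C.1).

**3. No Observation Outside a Large Hole Makes the Shock Likely.** Suppose $V\subset Q$ is disjoint from an $n\times n$ square $I\times I'\subset Q$. We claim that
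$$\nu_1^V\le K\nu_0^V. \tag{C.2}$$
Let $u$, $u_I$ and $u_{I'}$ be the uniform probability vectors on $\{1,\dots,L\}$, $I$ and $I'$. Put
$$F(x)=\sum_{x'\le x}(u-u_I)(x'),\qquad G(y)=\sum_{y'\le y}(u-u_{I'})(y').$$
Let $f$ equal $nF(x)u(y)$ on the edge from $(x,y)$ to $(x+1,y)$, and $nu_I(x)G(y)$ on the edge from $(x,y)$ to $(x,y+1)$. Then $|f_e|\le1$, and
$$(\operatorname{div}f)_{(x,y)}=n\{u(x)u(y)-u_I(x)u_{I'}(y)\},$$
which equals $h$ on $V$.

Given $\zeta=1$, the density of $J_e+f_e$ is at most $1/2$ and is supported in $[-2,2]$. Given $\zeta=0$, the density of $J_e$ is at least $\epsilon/4$ on that interval. There are fewer than $2L^2$ edges, so (C.2) follows.

**4. Mixing.** First let $U,V\subset Q$ be nonempty with $\rho(U,V)\ge2$. No edge is incident to both sets, so the variables on $U$ and on $V$ are independent given $\zeta$. Let $\pi=P(\zeta=1\mid Z_j,\,j\in V)$. The conditional law of $(Z_i)_{i\in U}$ given $(Z_j)_{j\in V}$ is $\pi\nu_1^U+(1-\pi)\nu_0^U$. Its total variation distance from the unconditional law is
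$$|\pi-1/N|\;d_{TV}(\nu_1^U,\nu_0^U). \tag{C.3}$$
There are two cases.

- If $\rho(i,V)<n$ for all $i\in U$, then (C.1) bounds (C.3) by $|U|g(n)\le\sum_{i\in U}g(\rho(i,V))$.
- If $\rho(i,V)\ge n$ for some $i\in U$, then any $n\times n$ square in $Q$ containing $i$ is disjoint from $V$. Bayes' rule and (C.2) give $\pi\le2K/N$ a.s. Hence (C.3) is at most $2K/N\le g(L)\le g(\rho(i,V))$.

For general $U,V\subseteq D_n$, both the conditional and the unconditional law are products over the tiles. Tiles that do not meet both sets contribute nothing. Total variation is subadditive over products, and restricting $V$ to one tile can only increase $\rho(i,V)$. Since $g$ is nonincreasing, (5) follows. ∎

### C.2 Proof of Theorem 4

Here a random path carries signs over long distances, while its exact location stays unpredictable.

**1. Construction.** Write sites as $(t,y)$ with $y\in\mathbb Z^{d-1}$, and call $t$ time. For integers $j\ge1$ and $l\ge2$ put
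$$\tau_{j,l}(t)=\max\{0,\,1-|2^{-j}t-l|\},\qquad b_j=\lfloor2^j/(2j^2)\rfloor.$$
Let $\eta_{j,l}$ be uniform on $\{0,\dots,b_j\}^{d-1}$, and let $\varepsilon_j$, $j\ge0$, be symmetric signs. All these variables are independent. Define, coordinatewise,
$$\gamma(t)=\Big\lfloor\sum_{j,l}\tau_{j,l}(t)\,\eta_{j,l}\Big\rfloor.$$
For fixed $j$, the sum over $l$ interpolates linearly between values in $[0,b_j]$ at spacing $2^j$. Its slope is at most $1/(2j^2)$ in absolute value, and these bounds sum to less than 1. Hence $\gamma(0)=0$, each coordinate of $\gamma$ changes by at most 1 per step, and $\gamma(t)\in[0,t]^{d-1}$.

Call $\eta_{j,l}$ *active* at $t$ if $\tau_{j,l}(t)>0$. Call $\varepsilon_j$ active at $t$ if $2^j\le t<2^{j+1}$. Each variable is active during an interval of times, and
$$\text{a variable active at both }t\text{ and }t'\text{ has }t'\le3t. \tag{C.4}$$

Let $\Gamma(t)$ be the finite list of values of the variables active at $t$. It determines $\gamma(t)$. The sequence $\Gamma(t)$ is a Markov chain, since each step discards some variables and adds new independent ones. Denote its transition probabilities by $p_t$.

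Set $W_{(t,y)}=\Gamma(t)$ if $y=\gamma(t)$, and call this site occupied. Give all other sites a special state, called vacant. Let $Z_{(t,y)}$ be the active sign if the site is occupied and $t\ge1$, and zero otherwise. The signs are independent of the path, so $EZ_{(t,y)}=0$. Moreover,
$$S_n=\sum_{j<n}2^j\varepsilon_j$$
is uniform on the odd integers between $-2^n$ and $2^n$. This gives the stated variance and limit law.

**2. Markov Property.** Call two sites neighbors if their distance is 1. Consider the following local rules.

- At time 0, only the origin is occupied.
- The position of an occupied site is the one determined by its label.
- An occupied site at time $t\ge1$ has an occupied neighbor at time $t-1$.
- An occupied site at time $t<2^n-1$ has exactly one occupied neighbor at time $t+1$.

By induction on $t$, these rules force exactly one occupied site at each time. The probability of a configuration is therefore the product of the indicators of the rules and of the weights $p_t$ attached to neighboring occupied sites at consecutive times. Every factor involves a set of diameter at most 2. Hence Assumption 2 holds with $m=2$.

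**3. Mixing.** By enlarging $C$ in (6), we may assume $r\ge16$. Let $\rho(U,V)\ge r$. Sites with $y\notin[0,t]^{d-1}$ are always vacant, so we delete them from both sets. Split $U$ into $U_1$, the sites with $t<r/4$, and the remainder $U_2$.

Two undeleted sites with times $t$ and $t'$ are at distance at most $\max(t,t')$. So if $U_1$ is nonempty, every site of $V$ has time at least $r$. By (C.4), $\mathfrak F(U_1)$ and $\mathfrak F(V)$ are independent.

Now let $i=(t,y)\in U_2$. Choose $j$ with $r/16<2^j\le r/8$, and let $l$ be an integer nearest to $2^{-j}t$. Then $j\ge1$, $l\ge2$ and $\tau_{j,l}(t)\ge1/2$. Let $\mathfrak H$ be generated by all variables other than $\eta_{j,l}$. Given $\mathfrak H$, at most two values of each coordinate of $\eta_{j,l}$ are compatible with $\gamma(t)=y$. Therefore
$$P(\gamma(t)=y\mid\mathfrak H)\le\Big(\frac2{b_j+1}\Big)^{d-1}\le\big(4j^22^{-j}\big)^{d-1}=:\delta_r.$$

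Let $G\in\mathfrak H$ be the event that some value of $\eta_{j,l}$ gives $\gamma(t)=y$. On $G$, whatever the value of $\eta_{j,l}$, the point $\gamma(t)$ is within $b_j+1\le2^j$ of $y$. Every time $s$ at which $\eta_{j,l}$ is active satisfies $|s-t|<2^{j+1}$. At such times, on $G$, the occupied site is within $3\cdot2^j<r$ of $i$ and so lies outside $V$.

Consequently, on $G$ the configuration on $V$ does not depend on $\eta_{j,l}$. That is, $B\cap G\in\mathfrak H$ for every $B\in\mathfrak F(V)$. Since $i$ is vacant off $G$,
$$P(i\text{ is occupied}\mid B)\le\delta_r\qquad\text{whenever }B\in\mathfrak F(V),\ P(B)>0.$$

Given $A\in\mathfrak F(U)$, let $A'\in\mathfrak F(U_1)$ be the event obtained by substituting the vacant state at all sites of $U_2$. Then $|P(A\mid B)-P(A'\mid B)|\le|U|\delta_r$, and the same bound holds without conditioning. Also $P(A'\mid B)=P(A')$. Hence $\varphi_n(U,V)\le2|U|\delta_r$, which implies (6). ∎

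## D Appendix: Proofs for Section 4

**Proof of Proposition 1.** In both cases Assumption 2 follows from the factorization of the density. Let $\rho(U,V)\ge r$. The coefficient $\varphi_n(U,V)$ is at most the largest total variation distance between the conditional laws on $U$ given two configurations on $V$. By Remark 1, it suffices to bound this distance by $C|U|e^{-cr}$ for some $c>0$.

Under Condition 1, write $\mathsf A=(a_{ij})$. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) bounds the distance by
$$\sum_{i\in U}\sum_{j\in V}\sum_{s\ge1}(\mathsf A^s)_{ij}.$$
Only terms with $s\ge r/m$ can be nonzero, so this is at most $|U|\lambda^{r/m}/(1-\lambda)$.

Under Condition 2, the standard monotone coupling places all conditional fields between those with $W=-1$ on $V$ and $W=+1$ on $V$. The distance is therefore at most
$$\frac12\sum_{i\in U}\big\{E[W_i\mid W=+1\text{ on }V]-E[W_i\mid W=-1\text{ on }V]\big\}.$$
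Ding, Song and Sun (2023) prove that, for ferromagnetic Ising models on finite graphs, each such difference is largest when the external field vanishes. By Griffiths' inequalities, half of the zero-field difference is at most the magnetization at the center of a cube of radius $r$ in $\mathbb Z^d$, with coupling $\beta$ and plus boundary condition. For $\beta<\beta_c(d)$ this magnetization decays exponentially in $r$; see Aizenman, Barsky and Fernández (1987) and Duminil-Copin, Raoufi and Tassion (2019). ∎

**Proof of Theorem 5.** For $\theta_0+b\in\Theta$ and $0\le s\le1$, put
$$V(s)=\frac{d^2}{ds^2}\Lambda_n(\theta_0+sb).$$
Then $V(s)$ and $V'(s)$ are the variance and the third central moment of $b'G_n$ under $\theta_0+sb$. By (3), $|V'(s)|\le C|b|V(s)$, where $|b|$ is the Euclidean norm. Gronwall's inequality and Taylor's formula give
$$\Lambda_n(\theta_0+b)-\Lambda_n(\theta_0)-b'E_{\theta_0}G_n=\tfrac12\,b'I_nb\;e^{\omega_n(b)},\qquad|\omega_n(b)|\le C|b|. \tag{D.1}$$

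(a) Put $\Delta_n=I_n^{-1/2}(G_n-E_{\theta_0}G_n)$. For a unit vector $u$, the sum $u'\Delta_n$ has variance 1 and summands bounded by $C\lambda_n^{-1/2}$. By Theorem 1 and the Cramér–Wold device, $\Delta_n$ converges to a standard normal vector.

By (D.1), the log-likelihood ratio at $\theta_0+I_n^{-1/2}u$ equals
$$u'\Delta_n-|u|^2/2+o(1),$$
uniformly for bounded $u$. It is strictly concave in $u$. Fix $\varepsilon>0$. With probability tending to one, its value at $u=\Delta_n$ exceeds all its values on the sphere $|u-\Delta_n|=\varepsilon$. Its unique maximizer then lies inside this sphere. Hence $I_n^{1/2}(\hat\theta_n-\theta_0)-\Delta_n\to0$ in probability.

(b) Along a subsequence there are unit vectors $e_n$ with $e_n'I_ne_n$ bounded. Fix $s>0$ less than half the radius of $\Theta$, and put $\theta_n=\theta_0+se_n$. Under $\theta_0$, the likelihood ratio of $\theta_n$ to $\theta_0$ has second moment
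$$\exp\{\Lambda_n(\theta_0+2se_n)-2\Lambda_n(\theta_n)+\Lambda_n(\theta_0)\},$$
which is bounded by (D.1). If an estimator $\tilde\theta_n$ is consistent under $\theta_0$, the Cauchy–Schwarz inequality gives $P_{\theta_n}(|\tilde\theta_n-\theta_0|>s/2)\to0$. Hence $P_{\theta_n}(|\tilde\theta_n-\theta_n|\ge s/2)\to1$ along the subsequence. ∎

## References

Aizenman, M., Barsky, D.J., Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Statist. Phys.* 47.

Benjamini, I., Pemantle, R., Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10.

Bradley, R.C., Tone, C. (2017). A central limit theorem for non-stationary strongly mixing random fields. *J. Theoret. Probab.* 30.

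Cai, Z.-J., Shao, Q.-M., Zhang, Z.-S. (2026). Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

Chen, L.H.Y., Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

Comets, F., Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35.

Ding, J., Song, J., Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186.

Dobrushin, R.L. (1956). Central limit theorem for nonstationary Markov chains, I and II. *Theory Probab. Appl.* 1.

Dobrushin, R.L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.* 13.

Dobrushin, R.L., Tirozzi, B. (1977). The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.* 54.

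Dolgopyat, D., Hafouta, Y. (2023). A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probab. Theory Related Fields* 186.

Duminil-Copin, H., Raoufi, A., Tassion, V. (2019). Sharp phase transition for random-cluster and Potts models via decision trees. *Ann. of Math.* 189.

Eremenko, A., Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

Fahrmeir, L., Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.* 13.

Garoni, T.M., Perez, A. (2026). Berry–Esseen bounds for high-temperature Ising models. arXiv:2610.25746.

Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter.

Guyon, X. (1995). *Random Fields on a Network*. Springer.

Häggström, O., Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Ann. Probab.* 26.

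Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

Janson, S. (2021). A central limit theorem for m-dependent variables. arXiv:2108.12263.

Jenish, N., Prucha, I.R. (2009). Central limit theorems and uniform laws of large numbers for arrays of random fields. *J. Econometrics* 150.

Jenish, N., Prucha, I.R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *J. Econometrics* 170.

Michelen, M., Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.

Utev, S.A. (1990). On the central limit theorem for φ-mixing arrays of random variables. *Theory Probab. Appl.* 35.
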